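# Connectivity in Stochastic Streams: Swapping vs. Independent Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of deciding whether a graph with $n$ nodes and $m$ edges is connected, given a stream of IID uniform samples from its edges. Crouch, McGregor, Valiant, and Woodruff showed that $O(p\log n)$ space and $\tilde O(mn^2/p^2)$ samples suffice for every $p\le n$. Their proof emulates many independent random walks on one stream, and then applies Feige's time-space trade-off, the Barnes–Feige theorem on short walks, and a distinct-elements sketch. We give a short, self-contained proof that needs none of these four ingredients. Our algorithm only moves tokens across sampled edges. It uses $O(p\log n)$ bits for the whole range of $p$ and never accepts a disconnected graph.

**1998 ACM Subject Classification** F.2.3 Tradeoffs between Complexity Measures

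**Keywords and phrases** stochastic streams, graph connectivity, random walks, exclusion process

## 1 Introduction

A network is often visible only through its traffic. A monitor sees links as they are used, but cannot ask for the neighbors of a node. If it has room for a spanning forest, it can decide connectivity once every link has appeared. With less memory, it must forget links and wait for them to return.

In the abstraction of Crouch, McGregor, Valiant, and Woodruff [6], the algorithm knows the node set of a graph $G$ and receives independent, uniformly random edges. Their main connectivity result [6, Theorem 9] is that, for every $p\le n$, connectivity can be decided with high probability using
$$O(p\log n)\text{ space}\qquad\text{and}\qquad \tilde O(mn^2/p^2)\text{ samples},$$
where $\tilde O$ hides powers of $\log n$. This is the theorem we reprove. We do not revisit their separate results on collision probability and rank.

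**Landmarks and Short Walks.** Broder, Karlin, Raghavan, and Upfal [5] introduced the method of storing random *landmarks* and merging their classes whenever a short walk joins two of them. Feige [9] improved the resulting time-space trade-off for $s$-$t$ connectivity, and also studied connectivity of the whole graph in logarithmic space [8]. Kosowski [12] adapted the method to Metropolis walks, and Aryanfard et al. [3] recently extended it to changing graphs. These algorithms can query the graph, so independent walks are freely available to them.

**Independent vs. Shared Samples.** Walks driven by one stream are correlated. The proof in [6], which is the closest work to ours and the only earlier proof we know, removes the correlation by batching the walks and applying a rejection-sampling procedure. It then finds small components using the theorem of Barnes and Feige [4] and a distinct-elements sketch, and tests the landmarks using the analysis of [9]. Correlation is also an obstacle in random-order streams [11].

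**Our Results.** We prove the full trade-off, with one-sided error (Theorem 5), and leave the walks correlated. We keep the two-stage outline of [6] and the merging scheme of [5]. The simplification comes from two observations.

1. *Representing Every Component.* Let each node search briefly for a node with a smaller label. The least node of each component must fail. In a connected graph, Bessel's inequality shows that few nodes fail. No component sizes are estimated, and correlation is irrelevant because we only add expectations.
2. *Connecting the Representatives.* Let each sampled edge swap the contents of its endpoints. Two tokens then move together only when they exchange places, and this interaction has a favorable sign. One harmonic function shows that any given cut of the landmarks is crossed with constant probability.

Several of the tools are classical, though we prove everything we need. Searching for a smaller label is borrowed from leader election [10]. Inequality (2) is a form of the standard bound on returns of a walk on a regular graph [1, Chapter 6]. Tours of spanning trees were used to analyze walks in [2], and markers spaced along such tours appear in [3]. Lemma 4 uses an electrical network argument [7] and a version of Liggett's comparison between exclusion and independent particles [13, Chapter VIII].

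## 2 Connectivity

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $E\neq\emptyset$. As in [6], walk lengths are set in terms of $m=|E|$. The proofs use only $|E|\le m\le n^2$, which will let us remove the need to know $|E|$. Fix an integer $1\le p\le n$ and put
$$k=\lceil n/p\rceil,\qquad \lambda=\lceil\ln(20n)\rceil,\qquad \ell=4k\lambda .$$

### 2.1 Technique: Moving Tokens Across Samples

A *token* sits on a node. When it is shown a sample incident to that node, it moves to the other endpoint, and otherwise it stays. This is the sampling walk of [6]. Its transition matrix is the symmetric matrix $P=I-L/|E|$, where
$$(Lf)(x)=\sum_{y:\{x,y\}\in E}\big(f(x)-f(y)\big).$$

For a subgraph $F$, let $\mathcal E_F(f)$ be the sum of $(f(x)-f(y))^2$ over the edges $\{x,y\}$ of $F$. Thus $\mathcal E_G(f)=\langle f,Lf\rangle$. If $x$ and $y$ lie in a subtree $F$ with at most $r$ edges, Cauchy–Schwarz along the path between them gives
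$$f(x)^2\le 2f(y)^2+2r\,\mathcal E_F(f). \tag{1}$$

### 2.2 Algorithm and Analysis

The first stage finds $O(p)$ nodes that meet every component. The second adds $p$ random nodes and checks that all the chosen nodes are connected to one another.

#### 2.2.1 Finding Representatives

Let $q_t(v)$ be the probability that a token started at $v$ visits no node smaller than $v$ during $t$ samples.

▶ **Lemma 1.** *If $G$ is connected and $1\le t\le mn^2$, then $\sum_v q_t(v)^2\le 8n\sqrt{m/t}$.*

**Proof.** Put $r=\sqrt{t/m}\le n$ and $K=(t+1)I-tP=I+(t/|E|)L$. We use the inner product $\langle f,g\rangle_K=\langle f,Kg\rangle$. Each node $v$ lies in a subtree with $\lceil r\rceil$ nodes. Averaging (1) over the nodes $y$ of this subtree gives, for every $f$,
$$f(v)^2\le \frac2r\big(\|f\|^2+r^2\mathcal E_G(f)\big)\le\frac2r\|f\|_K^2. \tag{2}$$

Let $K_v$ and $P_v$ be the principal submatrices indexed by $\{v,\dots,n\}$, let $\delta_v$ be the indicator of $v$, and put $\theta=t/(t+1)$. Define
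$$f_v=K_v^{-1}\delta_v=(1-\theta)\sum_{j\ge0}\theta^jP_v^j\delta_v,$$
extended by zero to the nodes below $v$. Since $Kf_v$ agrees with $\delta_v$ on $\{v,\dots,n\}$, we have $\langle f_w,f_v\rangle_K=f_w(v)$ for $w\ge v$. Hence the $f_v$ are orthogonal in this inner product, and $\|f_v\|_K^2=f_v(v)$. By (2), it follows that $\|f_v\|_K^2\le 2/r$.

Next, $K\mathbf 1=\mathbf 1$ and $q_j(v)$ is nonincreasing in $j$, so
$$\langle \mathbf 1,f_v\rangle_K=\langle\mathbf 1,f_v\rangle=(1-\theta)\sum_{j\ge0}\theta^jq_j(v)\ge(1-\theta^{t+1})\,q_t(v)\ge \frac{q_t(v)}2 .$$
Bessel's inequality now gives
$$n=\|\mathbf 1\|_K^2\ \ge\ \sum_v\frac{\langle\mathbf 1,f_v\rangle_K^2}{\|f_v\|_K^2}\ \ge\ \frac r8\sum_vq_t(v)^2. \qquad ◀$$

▶ **Lemma 2.** *There is a procedure using $O(p\log n)$ bits and $O(mk^2)$ samples that either gives up or returns at most $80p$ nodes meeting every component of $G$. If $G$ is connected, it gives up with probability at most $1/5$.*

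**Proof.** A *search from $v$* starts two tokens at $v$. Each step reads two samples and shows one to each token. The search succeeds as soon as either token reaches a node smaller than $v$, and fails if this has not happened after $mk^2$ steps.

We search from every node, running $p$ searches at once on the same samples and starting a new one whenever one ends. We return the nodes whose searches fail. These include the least node of every component. We give up if the number of failures exceeds $80p$ or the number of steps exceeds $180mk^2$, so the resource bounds hold.

Suppose $G$ is connected, and consider the process without these two cutoffs. The samples after the start of a search are independent of the past. Thus the search from $v$ is still unsuccessful after $t$ steps with probability $q_t(v)^2$. By Lemma 1, the expected number of failures is at most $8n/k\le8p$, and the total length $W$ of the searches satisfies
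$$\mathbb E[W]\le n+\sum_{t=1}^{mk^2}8n\sqrt{m/t}\le 17nmk\le17pmk^2 .$$
Until the last search starts, $p$ searches are always running. The process therefore takes at most $W/p+mk^2$ steps, which is at most $18mk^2$ in expectation. By Markov's inequality, each cutoff is exceeded with probability at most $1/10$. ◀

#### 2.2.2 Connecting the Representatives

For a set $S\subseteq V$ of landmarks, let $H=L+\frac1\ell\operatorname{diag}(\mathbf 1_S)$. Call $S$ *well spread* if

- **(a)** every node is at distance less than $\ell$ from $S$, and
- **(b)** every eigenvalue of $H$ is at least $1/(4\ell^2)$.

▶ **Lemma 3.** *Let $G$ be connected, and choose $p$ nodes independently and uniformly. With probability at least $19/20$, every set $S$ containing them is well spread.*

**Proof.** Fix a rooted spanning tree and a tour that traverses each of its edges twice. Cut the tour into stretches of at least $\ell/2$ and fewer than $\ell$ steps, leaving it whole if it has fewer than $\ell$ steps. Each stretch spans a subtree with at most $\ell$ nodes, which we call a *piece*. There are at most $n$ pieces, they cover $V$, and each edge is in at most two of them.

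We select a chosen node $s_F$ in each piece $F$, so that no node is selected more than twice. This is trivial if there is only one piece. Otherwise each piece has at least $\ell/4=k\lambda$ distinct edges, and their child endpoints are distinct. The chosen nodes miss all these endpoints with probability at most $e^{-pk\lambda/n}\le1/(20n)$. So with probability at least $19/20$, we can take every $s_F$ to be the child endpoint of an edge of $F$. A node is then selected only by pieces containing its parent edge, and hence at most twice.

Property (a) follows. For (b), sum (1) over all pieces $F$ and nodes $x\in F$, with $y=s_F$:
$$\|f\|^2\le\sum_F\ell\big(2f(s_F)^2+2\ell\,\mathcal E_F(f)\big)\le4\ell\sum_{s\in S}f(s)^2+4\ell^2\mathcal E_G(f)=4\ell^2\langle f,Hf\rangle. \qquad ◀$$

A *round* places one token on each landmark and shows the same $T=12m\ell^2\lambda$ samples to all the tokens. Each sample swaps the contents of its endpoints, so the tokens always occupy distinct nodes.

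▶ **Lemma 4.** *Let $G$ be connected, let $S$ be well spread, and partition $S$ into nonempty sets $A$ and $B$. In one round, some token that starts in $A$ visits $B$ with probability at least $1/6$.*

**Proof.** We follow only the tokens that start in $A$. For the analysis, we let landmarks absorb tokens. Each step of the modified process independently does exactly one of the following:

- with probability $|E|/(3m)$, it applies the next sample;
- for each $s\in S$, with probability $1/(3m\ell)$, it absorbs the token at $s$, if there is one;
- with the remaining probability, it does nothing.

This is well defined because $|S|/\ell\le n/4\le m$. Until it is absorbed, a token follows its true trajectory, and $T$ steps use at most $T$ samples. It therefore suffices to show that, with probability at least $1/6$, some token is absorbed in $B$ within $T$ steps.

*All tokens are absorbed quickly.* A single token moves according to the substochastic matrix $Q=I-H/(3m)$. The eigenvalues of $H$ lie between $1/(4\ell^2)$ and $\operatorname{tr}H\le3m$. Hence every token is eventually absorbed, and the expected number remaining after $T$ steps is
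$$\langle\mathbf 1_A,Q^T\mathbf 1\rangle\le n\,e^{-T/(12m\ell^2)}\le 1/20. \tag{3}$$

*The expected number absorbed in $B$ is at least $1/4$.* Let $\varphi(x)$ be the probability that a token at $x$ is eventually absorbed in $A$. The expectation in question is $\mu=\sum_{a\in A}(1-\varphi(a))$. Conditioning on the first step gives $\varphi=Q\varphi+\mathbf 1_A/(3m\ell)$, that is,
$$\ell\,L\varphi=(1-\varphi)\mathbf 1_A-\varphi\mathbf 1_B. \tag{4}$$
Summing (4) over $V$ shows that $\sum_{b\in B}\varphi(b)=\mu$.

Now take an edge $\{x,y\}$ with $\varphi(x)>\varphi(y)$, and sum (4) over $U=\{z:\varphi(z)\ge\varphi(x)\}$. On the left, edges inside $U$ cancel and every edge leaving $U$ contributes positively. The right side is at most $\mu$. Hence $\varphi(x)-\varphi(y)\le\mu/\ell$.

Assign each node to a nearest landmark. Since $G$ is connected, some edge joins a node assigned to some $a\in A$ to a node assigned to some $b\in B$. By (a), these landmarks are at distance less than $2\ell$. Therefore
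$$1=(1-\varphi(a))+(\varphi(a)-\varphi(b))+\varphi(b)\le\mu+2\mu+\mu=4\mu .$$

*Swapping can only help.* Give a token the value $\varphi(x)$ while it is at $x$, the value $1$ once it is absorbed in $A$, and the value $0$ once it is absorbed in $B$. The value $z_i$ of each token $i$ is a martingale in $[0,1]$. Let $Z=\prod_iz_i$, and write $\Delta$ for the change in one step. We claim that
$$\Delta Z\le\sum_i\Delta z_i\prod_{j\ne i}z_j .$$
If at most one value changes, this is an equality. Otherwise exactly two tokens exchange places across an edge $\{x,y\}$. The omitted cross term is then $-(\varphi(x)-\varphi(y))^2$ times the product of the other values, which proves the claim.

The right side has conditional mean zero, so $Z$ is a supermartingale. The probability that all tokens have been absorbed in $A$ by step $T$ is thus at most
$$\mathbb E[Z_T]\le\prod_{a\in A}\varphi(a)\le e^{-\mu}\le e^{-1/4}<0.78 .$$
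Together with (3), this shows that some token is absorbed in $B$ by step $T$ with probability at least $1-0.78-0.05>1/6$. ◀

The trade-off follows by combining the two stages.

▶ **Theorem 5.** *For every $1\le p\le n$ and every constant $c>0$, connectivity can be decided using $O(p\log n)$ bits and $O\big((mn^2/p^2)\log^5n\big)$ samples. A disconnected graph is always rejected, and a connected graph is accepted with probability at least $1-n^{-c}$.*

**Proof.** One *trial* proceeds as follows.

1. Run the procedure of Lemma 2, and reject if it gives up. Form $S$ by adding $p$ independent uniform nodes to its output.
2. Put each landmark in its own class and run $12\lambda$ rounds. Whenever a token that started at $s$ visits a landmark $s'$, merge the classes of $s$ and $s'$.
3. Accept if only one class remains.

A trial stores $O(p)$ nodes, class labels, and counters, each of $O(\log n)$ bits. It uses $O(mk^2+\lambda T)=O(mk^2\log^4n)$ samples. Each class lies within one component and $S$ meets every component, so a disconnected graph is never accepted.

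Suppose $G$ is connected. By Lemmas 2 and 3, Step 1 produces a well-spread set except with probability $1/5+1/20$. Fix such a set, and suppose a round begins with $N\ge2$ classes. By Lemma 4, each class takes part in a merge with probability at least $1/6$. If $Y$ classes take part, the number of classes drops by at least $Y/2$. So the new number $N'$ satisfies
$$\mathbb E[N'-1]\le N-1-\frac N{12}\le\frac{11}{12}(N-1).$$
Once there is a single class, nothing changes. By Markov's inequality, more than one class remains after $12\lambda$ rounds with probability at most $n(11/12)^{12\lambda}\le1/20$.

A trial therefore rejects a connected graph with probability at most $3/10$. Run $\lceil c\log_2n\rceil$ trials in sequence, reusing the memory, and accept if any of them accepts. ◀

**Unknown Number of Edges.** If $|E|$ is not given, begin each trial by storing one sample and counting the number $X$ of further samples until it recurs, stopping at $n^2$. Set $m=\min\{20X,n^2\}$. Then $m<|E|$ with probability at most $1/20$, so a trial still errs with probability less than $1/2$. Each $X$ is dominated by a geometric variable of mean $|E|$. Hence the values of $m$ over all trials sum to $O(|E|\log n)$ with high probability, and the sample bound of Theorem 5 holds with high probability.

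## 3 Conclusions

The connectivity trade-off of [6] does not require emulating many independent walks. In the first stage only expectations matter, and in the second the dependence created by shared samples works in the algorithm's favor. Our argument leaves two questions unanswered.

1. (Lower Bounds) Are $mn^2/p^2$ samples necessary, up to logarithmic factors? The question of lower bounds was already raised in [6].
2. (Logarithmic Factors) The first stage uses only $O(mn^2/p^2)$ samples. How many of the logarithmic factors in the second stage can be removed?
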